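# In-Context Learning of Variable-Order Markov Chains Without a Maximum Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Tian and Diggavi showed that a transformer with $D+2$ layers can implement context-tree weighting (CTW), the Bayes optimal in-context predictor for variable-order Markov chains of maximum order $D$. We remove the maximum order and determine the optimal cumulative excess loss $R_N$ over $N$ tokens. For any prior on context trees, $R_N=O(\ln N)$ if and only if the expected number of leaves is finite. For the CTW prior with alphabet size $A$ and stopping probability $\lambda$, there is a phase transition at $m=A(1-\lambda)=1$. The loss grows as $\ln N$ below this point and as $\ln^2N$ at it, and we find both constants. Above it, the loss follows a power law with exponent $\log_A m$, and we also find the leading correction. Running CTW at depth $D=\Theta(\ln N)$ costs an additional $N^{1+o(1)}(1-\lambda)^D$, which gives the sharp depth at which the transformer construction becomes optimal again. Two layers already attain the power law and its correction.

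## 1 INTRODUCTION

Markov chains are a standard test bed for the in-context learning (ICL) of transformers (Edelman et al., 2024; Rajaraman et al., 2024). Zhou, Tian and Diggavi (2026) extended this line of work to variable-order Markov chains (VOMCs). Their context trees come from a branching process that is cut off at a known maximum order $D$. The CTW algorithm (Willems et al., 1995) is then Bayes optimal, and they implement it with $D+2$ layers. They also conjecture that two layers perform well because the counts along the current suffix carry most of the useful information.

The maximum order defines their prior, their benchmark and their number of layers. Natural language, which motivates the model, offers no such bound. The cutoff also matters for the prior in their experiments. With $A=3$ and $\lambda=0.15$, a node has $2.55$ children on average, so the uncut tree is infinite with positive probability.

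In this work we remove the cutoff. The main difficulty is that the tree generates the sequence that explores it, so the sequence could be attracted to deep branches. Moreover, the transition probabilities are neither bounded away from zero nor continuous in the past, so the usual assumptions for chains of unbounded memory fail.

**Main Contributions.**

1. We find the exact condition under which the logarithmic learning curve survives, for an arbitrary tree prior (Theorem 1).
2. We determine the learning curve of the CTW prior when this condition fails. It is $\ln^2N$ at criticality and a power law beyond it (Theorems 2 and 3).
3. We find the condition that replaces "the order is at most $D$" in the $(D+2)$-layer construction (Theorem 4), and show that two layers are optimal up to a factor $O(\ln^2N)$ (Theorem 5).

**Notation:** The alphabet $\mathcal A$ has size $A\ge2$. Strings are written in time order, $s_i^j=(s_i,\dots,s_j)$, and $|s|$ is the length of $s$. The constants $c,C>0$ depend only on $A$, $\lambda$ and the Dirichlet parameter $\boldsymbol\alpha$, and may change from line to line.

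## 2 PRELIMINARIES

**Context Trees of Unbounded Depth.** The children of a string $s$ are the strings $as$, $a\in\mathcal A$. A tree $T$ is a nonempty set of strings, closed under taking suffixes, in which each node has either all of its children (an internal node) or none (a leaf). Its leaves form the set $\mathcal L(T)$, and its nodes of depth $l$ form $T_l$.

Fix any initial past $x_{-\infty}^0$. A *history* is this past followed by a finite string. A *tree prior* is any distribution on trees under which, almost surely, every history has a leaf as a suffix. Independently of $T$, the strings carry i.i.d. vectors $p_s\sim\mathrm{Dir}(\boldsymbol\alpha)$, where all $\boldsymbol\alpha(a)>0$.

The source $\Theta=(T,\{p_s\})$ draws $X_t$ from $p_{u_t}$, where $u_t$ is the leaf that is a suffix of the history $H_t=x_{-\infty}^0X_1^{t-1}$. We write $d_t=|u_t|$, and $P_\Theta$ for the law of $X_1^N$.

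**The Branching Prior.** Mark each string independently, *stop* with probability $\lambda\in(0,1)$ and *branch* with probability $\rho=1-\lambda$. A string belongs to $T$ if all its proper suffixes are marked branch. Thus
$$\mathbb E|T_l|=m^l,\qquad m=A\rho.$$
This is a tree prior because there are only countably many histories. Turning the nodes at depth $D$ into leaves gives the prior of Zhou et al., whose Bayes mixture is $\mathrm{CTW}_D$ (Kontoyiannis et al., 2022, Theorem 3.1). Unless stated otherwise, the source has no cutoff.

**Redundancy.** A sequential predictor is a distribution $Q$ on $\mathcal A^N$. Its cumulative cross-entropy loss, in excess of that of the true source, is
$$R_N(Q)=\mathbb E\ln\frac{P_\Theta(X_1^N)}{Q(X_1^N)}.$$
Up to a term independent of $Q$, this is the pretraining objective. With the mixture $\bar P=\mathbb EP_\Theta$,
$$R_N(Q)=R_N+\mathrm{KL}(\bar P\|Q),\qquad R_N:=I(\Theta;X_1^N).\tag{1}$$
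So $R_N$ is the best learning curve available to any architecture.

## 3 IN-CONTEXT LEARNING WITHOUT A MAXIMUM ORDER

**When the Logarithmic Law Holds.** At bounded depth, each leaf costs $\frac{A-1}2\ln N$ asymptotically. Bounded depth is not necessary for a logarithmic total, and an almost surely finite tree is not sufficient.

**Theorem 1.** *For every tree prior,*
$$\lim_{N\to\infty}\frac{R_N}{\ln N}=\frac{A-1}{2}\,\mathbb E|\mathcal L(T)|,$$
*whether the right side is finite or infinite. For the branching prior it is finite exactly when $m<1$, and then equals $\frac{(A-1)\lambda}{2(1-m)}$.*

The proof is given in Appendix B.2.

**The Critical Prior.** The original binary CTW has $A=2$ and $\lambda=1/2$, so $m=1$. To describe this case, let
$$\phi(p)=\frac1A\sum_a\ln\frac1{p(a)},\qquad \chi(\Theta)=\sum_{u\in\mathcal L(T)}A^{-|u|}\phi(p_u).$$
In words, $\chi(\Theta)$ is the per-symbol loss of the source on uniformly random text. With independent copies $\chi_{j,i}$ of $\chi(\Theta)$, define
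$$\chi^*=\sum_{j\ge1}A^{-j}\sum_{i=1}^{A-1}\chi_{j,i}.$$

**Theorem 2.** *If $m=1$, then*
$$\lim_{N\to\infty}\frac{R_N}{\ln^2N}=\frac{(A-1)^2}{4A}\,\mathbb E\frac1{\chi^*}.$$

The proof is given in Appendix B.4. A critical tree is finite, so $\chi^*\ge\ln A$ and $\mathbb E\chi^*=\mathbb E\phi(p)$. For binary CTW with the Jeffreys prior, the limit therefore lies between $1/(16\ln2)$ and $1/(8\ln2)$.

**The Supercritical Prior.** For $m>1$, put
$$\gamma=\log_Am\in(0,1),\qquad \kappa=\frac{(A-1)^2}{4\ln A}.$$

**Theorem 3.** *Let $m>1$.*

*(a) With no cutoff, and uniformly over all cutoffs $D\ge\log_AN$,*
$$\ln R_N=\gamma\ln N-\kappa(\ln\ln N)^2+O(\ln\ln N\cdot\ln\ln\ln N).\tag{2}$$

*(b) With no cutoff, for almost every source there is an $\varepsilon>0$ such that $\mathrm{KL}(P_\Theta\|\bar P)\le N^{\gamma-\varepsilon}$ for all large $N$.*

The proof is given in Appendices B.5 and B.6. Neither $\gamma$ nor $\kappa$ depends on $\boldsymbol\alpha$. For $A=3$ and $\lambda=0.15$, the average excess loss per token decays with exponent $1-\gamma\approx0.148$, compared with the rate $(\ln N)/N$ at fixed depth.

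To interpret (2), note that a uniformly random sequence visits most strings up to length about $\log_AN$. The tree has about $m^{\log_AN}=N^\gamma$ nodes in that range. By part (b), almost every source is polynomially easier than this count suggests. The lower bound comes from rare sources whose shallow leaves are all nearly uniform. Their prior probability is the factor $e^{-\kappa(\ln\ln N)^2}$.

## 4 CONSEQUENCES FOR TRANSFORMERS

### 4.1 The Constructions

We use the idealized model of Zhou et al., in which attention is taken to its hard limit and feed-forward layers act as universal approximators. The initial context is supplied to the model. Their Theorems 3–5 give two constructions with $O(D+A)$ heads per layer:

- With $D+2$ layers, a transformer computes the $\mathrm{CTW}_D$ prediction.
- With two layers, the second feed-forward layer receives statistics that determine the count vectors of the current suffixes of lengths $0,\dots,D$. It can therefore output any function of these vectors.

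The next two theorems concern predictors, and transfer to transformers through these constructions.

### 4.2 What Replaces the Maximum Order

**Theorem 4.** *Let the source follow the branching prior with no cutoff and any $\lambda\in(0,1)$. For fixed $\beta>0$ and $D=\lceil\beta\ln N\rceil$,*
$$R_N(\mathrm{CTW}_D)-R_N=N^{1+o(1)}(1-\lambda)^D.$$

The proof is given in Appendix B.7. The theorem gives a sharp threshold at
$$D=\frac{\ln N}{\ln(1/(1-\lambda))}.$$
At $1+\varepsilon$ times this depth, the total gap between the $(D+2)$-layer construction and the Bayes predictor tends to zero, even when the tree may be infinite. At $1-\varepsilon$ times this depth, the gap grows polynomially.

When $m>1$ there is a second, lower threshold. Depth $(1+\varepsilon)\log_AN$ gives loss $(1+o(1))R_N$, while depth $(1-\varepsilon)\log_AN$ gives a strictly worse exponent. Both thresholds concern this construction, and are not lower bounds for arbitrary transformers.

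### 4.3 Two-Layer Transformers

**Theorem 5.** *Let the source be as in Theorem 4, and put $\bar D=\lceil5\ln N/\ln(1/\rho)\rceil$. There is a predictor $Q$, using only the count vectors of the current suffixes of lengths $0,\dots,\bar D$, with*
$$R_N(Q)\le C(\ln N)^2R_N\quad\text{for all large }N.$$

The proof is given in Appendix B.8. For $m>1$, it follows that $\ln R_N(Q)$ obeys the expansion (2). The information from sibling nodes, which the last $D$ layers of the construction collect, improves neither $\gamma$ nor $\kappa$. This supports the two-layer conjecture of Zhou et al. at the level of the loss, although $Q$ need not approximate the CTW weights.

## 5 CONCLUSION

The maximum order plays two roles in the ICL of VOMCs. For a logarithmic learning curve, its exact replacement is a finite expected number of leaves. For optimality of the transformer construction, it can be dropped once the construction has logarithmic depth with the constant of Theorem 4.

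Our results are asymptotic, and we report no experiments. Two questions remain open: the exact exponent of an individual supercritical source, and whether the factor in Theorem 5 can be made constant.

# Supplementary Materials

## A Related Work

The cost $\frac{A-1}2\ln N$ per leaf of a finite tree is classical (Rissanen, 1986; Willems et al., 1995; see also Clarke and Barron, 1990). Kontoyiannis (2024) gives sharp pointwise and minimax versions for fixed $D$, and is the closest prior work. Willems (1998) removed the depth bound from the algorithm and bounded its redundancy on each finite tree. The finite case of Theorem 1 is essentially an averaged form of these results. When $m\ge1$, averaging their bounds over the uncut prior gives infinity. To our knowledge, the converse in Theorem 1 for infinite trees and the rates in Theorems 2–4 are new.

Papageorgiou and Kontoyiannis (2024) study the prior as a Galton–Watson process stopped at depth $D$. Csiszár and Talata (2006), Galves and Leonardi (2008) and Oliveira (2015) study estimation for a fixed source with unbounded contexts. Garivier (2006) analyzes CTW on renewal processes. Power laws for information and learning curves arise in other models (Bialek et al., 2001; Dębowski, 2012; Hutter, 2021), and Hutter also derives them by counting the features seen so far.

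The use of mutual information to measure ICL appears in Jeon et al. (2024). Grau-Moya et al. (2024) and Feder and Urbanke (2026) find empirically that trained transformers follow Bayes predictors, which makes $R_N$ a natural benchmark.

Our proofs borrow three devices. Conditioning on a distinguished branch follows Lyons et al. (1995). Describing repeats by pointers follows Ziv and Lempel (1977). The predictor in Theorem 5 is a form of Lepski's (1990) method, and Oliveira (2015) uses a similar rule to select contexts.

## B Proofs of the Theorems

### B.1 Redundancy and Visited Nodes

Let $n_s$ be the number of times $t\le N$ at which $s$ is a suffix of $H_t$, and let $\mathbf n_s$ count the symbols emitted at those times. Call $s$ *visited* if $n_s\ge1$. Let $V$ and $U$ be the numbers of visited nodes and visited leaves of $T$, and put
$$W=\sum_{u\in\mathcal L(T)}\ln(1+n_u).$$

**Lemma 1.** *For every tree prior, $R_N=I(T;X_1^N)+J$, where*
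$$\Big|J-\tfrac{A-1}2\,\mathbb EW\Big|\le C\,\mathbb EU,\qquad J\ge c\,\mathbb EW.$$
*For the branching prior, with or without a cutoff,*
$$\Big|R_N-\tfrac{A-1}2\,\mathbb EW\Big|\le C\,\mathbb EV,\qquad c\,\mathbb EV\le R_N\le C\ln(1+N)\,\mathbb EV.$$

*Proof.* By the chain rule and conjugacy, $J=\mathbb E\sum_{u\in\mathcal L(T)}F(\mathbf n_u)$, where
$$F(\mathbf n)=\mathrm{KL}(\mathrm{Dir}(\boldsymbol\alpha+\mathbf n)\,\|\,\mathrm{Dir}(\boldsymbol\alpha)).$$
Write $b_a=\boldsymbol\alpha(a)+\mathbf n(a)$, $b_0=\sum_ab_a$ and $n=\sum_a\mathbf n(a)$. With $\psi$ the digamma function, the posterior has differential entropy
$$\sum_a\big[\ln\Gamma(b_a)-(b_a-1)\psi(b_a)\big]-\ln\Gamma(b_0)+(b_0-A)\psi(b_0).$$
By Stirling's formula, this equals $-\frac{A-1}2\ln b_0-\frac12\sum_a\ln(b_0/b_a)+O(1)$.

Let $\Lambda$ be the posterior mean of $\sum_a\ln(1/p(a))$. Jensen's inequality gives $0\le\sum_a\ln(b_0/b_a)\le\Lambda$, and the posterior mean of the log prior density is $O(1+\Lambda)$. Hence
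$$F(\mathbf n)=\tfrac{A-1}2\ln(1+n)+O(1+\Lambda).$$
The vector $p_u$ is not used before the first visit to $u$, so it is independent of the event that $u$ is a visited leaf. The sum of $\Lambda$ over visited leaves therefore has mean at most $C\,\mathbb EU$. This proves the first bound.

Next, $\inf_{\mathbf n\ne0}F(\mathbf n)>0$. Indeed, each value is positive, and for large $n$ the posterior has mass at least $1/2$ on a ball of radius $O(n^{-1/2})$, whose prior mass tends to zero uniformly. Thus $J\ge c\,\mathbb EU$, and the first bound then gives $J\ge c\,\mathbb EW$.

For the branching prior, all trees with the same marks at the visited nodes give the data the same probability. Hence $\bar P(x)\ge\min(\lambda,\rho)^VP(x\mid T)$, and $I(T;X_1^N)\le C\,\mathbb EV$. The mark of $s$ is independent of the event that $s$ is a visited node, so $\mathbb EU\ge\lambda\,\mathbb EV$. Together with $W\le V\ln(1+N)$, these facts give the remaining bounds. ∎

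### B.2 Proof of Theorem 1

Every internal node is a suffix of a leaf, so a tree with finitely many leaves is finite. Describing it with one bit per node gives $I(T;X_1^N)\le2\ln2\cdot\mathbb E|\mathcal L(T)|$. Also $U\le|\mathcal L(T)|$ and $W\le|\mathcal L(T)|\ln(1+N)$. By Lemma 1, both cases of the theorem follow once we show
$$\liminf_N\mathbb EW/\ln N\ge\mathbb E|\mathcal L(T)|.\tag{3}$$

Fix $T$ and $M$ of its leaves, all of depth at most $d$, where $d\ge1$. Assign i.i.d. Dirichlet vectors to the leaves of $T$ in order of first visit. Put $B=\lceil2M\ln N\rceil$ and $\epsilon=e^{-\sqrt{\ln N}}$. Since $\mathbb P(\min_ap(a)<\epsilon)\le C\epsilon^c$, the first $B$ vectors have all entries at least $\epsilon$ with probability tending to one.

Condition on such vectors, and consider the process in which all later vectors are replaced by the uniform one. Each block of $d$ symbols ends in a given chosen leaf with conditional probability at least $\epsilon^d$. By comparison with a binomial variable, all $M$ leaves are visited $N^{1-o(1)}$ times with probability tending to one.

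The original process agrees with this one unless it visits more than $B$ leaves, and in that case $W\ge B\ln2\ge M\ln N$. Either way, $W\ge(M-o(1))\ln N$ with probability tending to one. Letting $M$ increase to $|\mathcal L(T)|$ and applying Fatou's lemma over $T$ proves (3). For the branching prior, $\mathbb E|\mathcal L(T)|=\lambda\sum_lm^l$. ∎

### B.3 The Depth of the Current Context

From now on the prior is the branching prior. A finite string $w$ either has a leaf $u$ as a suffix or is an internal node. Set $q(a\mid w)=p_u(a)$ in the first case and $q(a\mid w)=1$ in the second, and define
$$q(s)=\prod_{i=1}^{|s|}q(s_i\mid s_1^{i-1}).$$
After any history, the source spells $s$ with probability at most $q(s)$.

Let $\mathcal G_k$ be generated by all the vectors $p_s$ and by the marks at depths less than $k$. If $|s|\le k$, then $q(s)$ is $\mathcal G_k$-measurable.

**Lemma 2.** *As $l\to\infty$, $\ \sup_t\mathbb P(d_t\ge l)\le\rho^{\,l-o(l)}$, uniformly in the cutoff.*

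*Proof.* We may assume that the cutoff is at least $l$, and it then plays no role. Fix an integer $r\ge2$, and put $h=\lceil l/r^2\rceil$ and $k=rh$. For $w\in\mathcal A^k$, let
$$I(w)=\{i:\ 2h\le i<k,\ w_1^i\in T\}.$$
Call $T$ *regular* if, for every $w$, the endings $w_{i-h+1}^i$ with $i\in I(w)$ take fewer than $M$ distinct values. This event belongs to $\mathcal G_k$.

Prefixes with different endings have disjoint sets of suffixes of lengths $h,\dots,2h-1$, and all these suffixes must be marked branch. So
$$\mathbb P(T\text{ is not regular})\le A^kk^M\rho^{Mh}\le\rho^l$$
for a sufficiently large constant $M=M(r)$ and all large $l$.

Let $T$ be regular. We bound $Z=\sum_{|w|=k}q(w)$. Cut $\{0,\dots,k-1\}$ into $r$ intervals of length $h$, and group the elements of $I(w)$ by interval and ending. There are at most $rM$ groups. If $i\le i'$ are the extreme elements of a group, their equal endings imply
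$$w_j=w_{j-(i'-i)}\qquad(i<j\le i').$$
The *pattern* of $w$ consists of $w_1^{2h}$ and the triples $(i,i',w_{i'+1})$ of its groups.

Whenever $w_1^{j-1}$ is internal, the letter $w_j$ is determined by the pattern and $w_1^{j-1}$. At every other position, $q(\cdot\mid w_1^{j-1})$ is a probability vector. The strings with a given pattern therefore have total weight at most one, and counting patterns gives
$$Z\le A^{2h}(1+Ak^2)^{rM}.$$

The length-$l$ suffix of $H_t$ is determined by the last $n=\min(l,t-1)\le rk$ emitted symbols. Cut each candidate string of length $n$ into blocks of length $k$ and a shorter remainder. Given $\Theta$, its probability is at most the product of $q$ over the blocks. These products are $\mathcal G_k$-measurable, and their sum is at most $A^kZ^r$. Given $\mathcal G_k$, each candidate suffix belongs to $T$ with probability at most $\rho^{l-k}$. Hence
$$\mathbb P(d_t\ge l)\le\rho^l+\rho^{l-k}A^{3k}(1+Ak^2)^{r^2M}.$$
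Since $k\le l/r+r$ and $r$ is arbitrary, the lemma follows. ∎

With $\bar D$ as in Theorem 5, Lemma 2 gives, for large $N$,
$$\mathbb E\Delta_N\le N^{-3},\qquad\text{where }\Delta_N=\sum_{t\le N}(d_t-\bar D)_+.\tag{4}$$
Nodes deeper than $\bar D$ contribute at most $\Delta_N$ to each of $V$ and $W$.

The *side nodes* of a string $v$ are the children of its proper suffixes that are not themselves suffixes of $v$. There are $A-1$ of them at each depth $1,\dots,|v|$. Given $v\in T$, they are the roots of independent copies of the prior.

### B.4 Proof of Theorem 2

Here $\rho=1/A$ and $\lambda=(A-1)/A$. Under the law $\hat{\mathbb P}_l$, draw $s$ uniformly from $\mathcal A^l$, draw $\Theta$ conditioned on $s\in\mathcal L(T)$, and run the source. By (4), $\mathbb EV=O(\ln N)$. Lemma 1 and (4) then give
$$R_N=\frac{(A-1)\lambda}2\sum_{l\le\bar D}\hat{\mathbb E}_l\ln(1+n_s)+O(\ln N).\tag{5}$$
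Decomposing $T$ at the side nodes of $s$ shows that the law of $\chi(\Theta)$ under $\hat{\mathbb P}_l$ converges to that of $\chi^*$. We will also use
$$\hat{\mathbb P}_l(s_{i-k}^{i-1}\in T)\le2A^{-\lfloor k/2\rfloor}\qquad(k<i\le l).\tag{6}$$
To see (6), note that $s_1^{i-1}$ and $s$ share their last $\lceil k/2\rceil$ letters with probability $A^{-\lceil k/2\rceil}$. If they do not, membership in $T$ requires $\lfloor k/2\rfloor$ unconditioned marks to be branch.

*Step 1: $l^{-1}\ln(1/q(s))-\chi(\Theta)\to0$ in probability.* Fix $k$, and let $\chi_k$ be the part of $\chi(\Theta)$ coming from leaves of depth less than $k$. Given $\mathcal G_k$ and the last $k$ letters of $s$, the other letters of $s$ are i.i.d. uniform.

At positions $k\le i\le l-k$, the contributions of these leaves to $\ln(1/q(s))$ form a stationary $k$-dependent sequence with mean $\chi_k$. By Chebyshev's inequality, their sum is $l\chi_k+o(l)$ in probability. The vectors $p_u$ are independent of $(s,T)$, so by (6) all remaining terms have total mean at most $C(k+lA^{-k/2})$. Finally,
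$$\hat{\mathbb E}_l[\chi(\Theta)-\chi_k]\le CA^{-k}\,\hat{\mathbb E}_l|T_k|\le CkA^{-k}.$$
Let $l\to\infty$ and then $k\to\infty$.

*Step 2: with probability tending to one, the source spells $s$ after every history with probability at least $e^{-o(l)}q(s)$.* By (6) with $k=i-1$, with probability tending to one no proper prefix of $s$ of length at least $\sqrt l$ belongs to $T$. In that case, only the first $\lceil\sqrt l\rceil$ transition probabilities can differ from the factors of $q(s)$.

A critical tree reaches depth $n$ with probability $O(1/n)$ (Athreya and Ney, 1972, Section I.9), and has one node per level on average. Applying this with $n=l^2$ to the $(A-1)l$ side trees shows that $|T|\le l^4$ with probability tending to one. A union bound then shows that all transition probabilities exceed $l^{-C}$ with probability tending to one. The factor lost is at most $l^{C\lceil\sqrt l\rceil}=e^{o(l)}$.

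*Step 3.* Given $(s,\Theta)$, the count $n_s$ has mean at most $l+Nq(s)$. On the event of Step 2, it dominates a binomial variable with $\lfloor(N-1)/l\rfloor$ trials and success probability $e^{-o(l)}q(s)$. Hence, for fixed $x>0$ and $l=\lfloor x\ln N\rfloor$,
$$\frac{\ln(1+n_s)}{\ln N}-(1-x\chi(\Theta))_+\to0$$
in probability. Both terms are bounded, and $\chi^*\ge\ln A$ while $\bar D\sim5\log_AN$. Bounded convergence gives
$$\frac1{\ln^2N}\sum_{l\le\bar D}\hat{\mathbb E}_l\ln(1+n_s)\to\int_0^\infty\mathbb E(1-x\chi^*)_+\,dx=\mathbb E\frac1{2\chi^*}.$$
Substituting in (5) completes the proof. ∎

### B.5 Theorem 3: Upper Bounds

Now $m>1$, so $A^{1-\gamma}=1/\rho$. Define
$$S_l=\sum_{s\in T_l}q(s)^\gamma,\qquad\eta(p)=1-\rho\sum_ap(a)^\gamma,\qquad Y_k=\sum_{u\in\mathcal L(T),\,|u|<k}A^{-|u|}\eta(p_u).$$
Let $\bar p$ be the uniform vector. Strong concavity of $x^\gamma$ on $[0,1]$ gives $\eta(p)\ge c\|p-\bar p\|^2$. Also $0\le Y_k\le1$.

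**Lemma 3.** *For all $k,l\ge1$, $\ \mathbb E[S_l\mid\mathcal G_k]\le C^kl^2\exp(-c\,lY_k/k)$.*

*Proof.* *Step 1: blocks.* Let $\tilde q$ be the probability kernel that equals $q$ except at internal nodes, where it is uniform. Put
$$G_n=\sup_w\sum_{|y|=n}\tilde q(y\mid w)^\gamma,$$
where $\tilde q(y\mid w)$ is the probability of the continuation $y$. This sequence is submultiplicative, and $G_1\le1/\rho$.

For $|y|=k-1$, write $\eta_y=\eta(\tilde q(\cdot\mid wy))$. The average of $\eta_y$ over $y$ is at least $Y_k$. Summing out the last letter and applying Hölder's inequality,
$$\sum_{|y|=k}\tilde q(y\mid w)^\gamma=\frac1\rho\sum_{|y|=k-1}\tilde q(y\mid w)^\gamma(1-\eta_y)\le\frac1\rho\Big(\sum_y(1-\eta_y)\Big)^{1-\gamma}\le\rho^{-k}e^{-(1-\gamma)Y_k}.$$
Consequently,
$$\rho^nG_n\le e^{1-\theta n},\qquad\theta=\min\Big\{\frac{(1-\gamma)Y_k}k,\ \frac12\ln\frac1\rho\Big\}\ge\frac{cY_k}k.$$

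*Step 2: prefixes.* Let $Z_j=\sum_{|w|=j}q(w)^\gamma$. Classify $w$ by the length $i$ of its longest proper prefix in $T$. The factor at position $i+1$ is at most one, and all later factors agree with $\tilde q$. Thus $Z_j\le A\sum_{i<j}S_iG_{j-i-1}$, which gives
$$\rho^jZ_j\le Ce^{-\theta j}\sum_{i<j}\rho^{i/2}S_i.\tag{7}$$

*Step 3: separating $q(s)$ from the event $s\in T$.* For $|s|=l$, let $r(s)$ be the length of the longest suffix of $s$ that is also a suffix of a proper prefix of $s$. Put $j(s)=l-r(s)$. The first $j(s)$ letters and the offset of the repeat determine $s$. So each string of length $j$ has at most $l$ extensions $s$ with $j(s)=j$.

The value $q(s)$ does not involve the marks of suffixes of $s$ longer than $r(s)$. At least $j(s)-k$ of these are proper suffixes of depth at least $k$. Therefore
$$\mathbb E[\mathbf 1_{s\in T}\,q(s)^\gamma\mid\mathcal G_k]\le\rho^{\,j(s)-k}\,\mathbb E[q(s)^\gamma\mid\mathcal G_k].$$
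Put $\delta=(1-\gamma)/2$, so that $A^\delta\rho=\rho^{1/2}$. We use the last bound when $j(s)>\delta l$. There are at most $2lA^{\delta l}$ other strings, and each belongs to $T$ with conditional probability at most $\rho^{l-k}$. Writing $\sigma_l=\mathbb E[S_l\mid\mathcal G_k]$, we obtain
$$\sigma_l\le2l\rho^{\,l/2-k}+l\rho^{-k}\sum_{\delta l<j\le l}\rho^j\,\mathbb E[Z_j\mid\mathcal G_k].$$

*Step 4: solving the recursion.* Let $M_l=\sum_{i<l}\rho^{i/2}\sigma_i\ge1$. By (7),
$$\sigma_l\le Cl^2\rho^{-k}e^{-\delta\theta l}M_l.\tag{8}$$
Since $\sigma_i\le A^i$, we have $M_{4k}\le A^{4k}$. For $l\ge4k$, (8) gives $M_{l+1}\le(1+Cl^2\rho^{l/4})M_l$. The product of these factors converges, so $M_l\le CA^{4k}$ for every $l$. Substituting in (8) proves the lemma. ∎

**Lemma 4.** *For large $l$, $\ \mathbb ES_l\le\exp(-\kappa\ln^2l+C\ln l\cdot\ln\ln l)$.*

*Proof.* Take $k=\lfloor\log_Al\rfloor$. Since $S_l=0$ unless $T_k\neq\emptyset$, Lemma 3 gives
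$$\mathbb ES_l\le C^kl^2\sum_{|v|=k}\mathbb E\big[e^{-clY_k/k}\mid v\in T\big].$$
The side trees of $v$ contribute independently to $Y_k$, so each expectation on the right factors over them.

Let $d=\lceil3\log_Ak\rceil$, and consider a side node of depth $j<k-d$. Except with probability $\rho^{A^d}\le\rho^{k^3}$, its tree has a leaf $u$ of depth at most $j+d$. Choose $u$ using only the marks. It contributes at least $A^{-j-d}\eta(p_u)$ to $Y_k$.

The Dirichlet density is bounded near $\bar p$, so $\mathbb Ee^{-x\eta(p)}\le Cx^{-(A-1)/2}$ for $x>0$. The factor of this side tree is therefore at most
$$C\big(lA^{-j-d}/k\big)^{-(A-1)/2}+\rho^{k^3}\le k^CA^{-(k-j)(A-1)/2}.$$
The same bound holds for $j\ge k-d$, because the factor is at most one. Multiplying over the $A-1$ side nodes at each depth gives $k^{Ck}A^{-(A-1)^2k(k-1)/4}$, which proves the lemma. ∎

*Upper bound in part (a).* At most $l$ nodes of depth $l$ are visited at times $t\le l$. Given $\Theta$, a node $s$ of depth $l$ is visited at a later time with probability at most $\min\{1,Nq(s)\}\le(Nq(s))^\gamma$. With $l_0=\frac12\log_AN$, this gives
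$$\mathbb E[V\mid\Theta]\le\sum_{l<l_0}|T_l|+\sum_{l_0\le l\le\bar D}(l+N^\gamma S_l)+\mathbb E[\Delta_N\mid\Theta].\tag{9}$$
The first sum has mean $O(N^{\gamma/2})$. In the second, $\ln l=\ln\ln N+O(1)$. Lemma 4, (4) and Lemma 1 now give the upper bound in (2). A cutoff at $D$ leaves $S_l$ and $T_l$ unchanged for $l\le D$ and removes deeper nodes, so the bound is uniform in $D$.

*Part (b).* By Stirling's formula, the Dirichlet mixture of $n\ge1$ symbols is within a factor $(1+n)^C$ of their maximum likelihood. Combining this with the lower bound on $\bar P$ in the proof of Lemma 1 gives
$$\mathrm{KL}(P_\Theta\|\bar P)\le C\ln(1+N)\,\mathbb E[V\mid\Theta].$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely the following hold for each $k$ and all sufficiently large $l$ and $N$:
$$|T_l|\le l^2m^l,\qquad S_l\le l^2\,\mathbb E[S_l\mid\mathcal G_k],\qquad\mathbb E[\Delta_N\mid\Theta]\le1.$$
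Almost surely $Y_k>0$ for some $k$, so $S_l$ decays exponentially by Lemma 3. Substituting in (9) proves part (b). ∎

### B.6 Theorem 3: Lower Bound

Fix letters $a\ne b$ and $k\ge2$, and let $v=ba^{k-1}$. Let $\mathcal C_k$ be the event that all proper suffixes of $v$ branch and all its side nodes stop. The letter $b$ can occur in $v$ or a side node only as the first letter. On $\mathcal C_k$, we therefore have:

- **(C1)** A history either ends in $v$ or has a side node as its leaf.
- **(C2)** Occurrences of $v$ cannot overlap. In particular, two consecutive histories cannot both end in $v$.
- **(C3)** Once $b$ is emitted, the alternative in (C1) and the side node involved do not depend on earlier letters.

*A rare set of sources.* Let $l=\lfloor\log_AN-K\ln\ln N\rfloor$ for a large constant $K$, and let $k=\lceil2\log_Al\rceil$. Let $\mathcal E$ be the event that $\mathcal C_k$ holds and every side node $u$ of depth $j$ satisfies
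$$\|p_u-\bar p\|_\infty\le\epsilon_j:=\frac1{2A}\min\{1,(A^j/l)^{1/2}\}.$$
The Dirichlet density is bounded below on these sets, so
$$\mathbb P(\mathcal E)\ge c^k\prod_{j=1}^k\epsilon_j^{(A-1)^2}\ge\exp(-\kappa\ln^2l-C\ln l).\tag{10}$$
Condition on $\mathcal E$ and on the vectors at the side nodes.

*Many strings are likely.* Draw $w$ uniformly from $\mathcal A^{l-k}$. Consider the kernel that follows the source at side nodes and is uniform after $v$. Let $L(w)$ be $A^{l-k}$ times the probability that this kernel spells $w$ after $b$. It is well defined by (C3), and $\mathbb E_wL=1$.

At each step, a given side node $u$ of depth $j$ is used with probability at most $A^{1-j}$, and $\mathrm{KL}(\bar p\|p_u)\le C\epsilon_j^2$. Hence
$$\mathbb E_w\ln(1/L)\le Cl\sum_{j\le k}A^{-j}\epsilon_j^2\le Ck.$$
Markov's inequality for the nonnegative variable $L-1-\ln L$ shows that $L\ge e^{-Ck}$ with probability at least $3/4$. The string $bw$ contains $v$ with probability at most $(l+A)A^{-k}=o(1)$. So at least half of the strings $w$ are *good*, meaning that $L(w)\ge e^{-Ck}$ and $bw$ avoids $v$.

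*These strings are visited.* Let $w$ be good and $s=wv$. By (C2), spelling $s$ after $b$ uses only side nodes. It has probability at least
$$A^{-(l-k)}L(w)(2A)^{-k}\ge A^{-l}e^{-Ck}.$$
From any history, the source is at a side node after at most one step, and then emits $b$ with probability at least $1/(2A)$. Thus each block of $l+2$ symbols produces $s$ with conditional probability at least $A^{-l}e^{-Ck}$, where $C$ does not depend on $K$.

For large $K$, it follows that $s$ is visited with probability at least $1/2$, whatever the rest of $\Theta$ is. Moreover, $s\in T$ with conditional probability $\rho^{l-k}$. Summing over good strings and using (10),
$$\mathbb EV\ge\tfrac14\,\mathbb P(\mathcal E)\,m^{l-k}\ge N^\gamma\exp\big(-\kappa(\ln\ln N)^2-O(\ln\ln N)\big).$$
The argument is unchanged by a cutoff $D\ge l$. Lemma 1 completes the proof of Theorem 3. ∎

### B.7 Proof of Theorem 4

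By (1), the gap equals $\mathrm{KL}(\bar P\|\mathrm{CTW}_D)$.

*Upper bound.* Let $\Theta_D$ be $\Theta$ cut at depth $D$, with the same vectors $p_s$. By joint convexity, the gap is at most $\mathbb E\,\mathrm{KL}(P_\Theta\|P_{\Theta_D})$.

The two transition vectors differ only when $d_t>D$. In that case, $\Theta_D$ uses the vector $p_s$ of an internal node of $T$, which is independent of $T$ and the data. The divergence at that step is at most $\sum_a\ln(1/p_s(a))$, which has bounded mean. The chain rule and Lemma 2 bound the gap by
$$C\sum_{t\le N}\mathbb P(d_t>D)\le N^{1+o(1)}\rho^D.$$

*Lower bound.* Take $k=\lceil\sqrt D\rceil$, $r=\lceil D/k\rceil$ and $v=ba^{k-1}$. Consider sources with the following properties:

1. The event $\mathcal C_k$ holds, and all suffixes of $v^{r+1}$ branch.
2. At each side node of $v$, every letter other than $a$ has probability in $[\frac1{2Ak},\frac1{Ak}]$.
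3. The nodes $bv^j$, $1\le j\le r+1$, are leaves. They give $b$ probability at least $3/4$ for $j\le r$, and at most $1/4$ for $j=r+1$.

These requirements are compatible, because $v$ ends in $a$ and so no $bv^j$ is a suffix of $v^{r+1}$. They force $D+O(k)$ branch marks and constrain $O(k)$ leaves, each with probability at least $k^{-C}$. Their joint probability is therefore at least $\rho^DN^{-o(1)}$.

From a history not ending in $v$, such a source spells $bv^{r+1}$ with probability at least
$$(2Ak)^{-2}(3/4)^r(1-1/k)^{(k-1)(r+1)}=N^{-o(1)}.$$
By (C2) and a binomial comparison, there is a deterministic $n=N^{1-o(1)}$ such that both $bv^r$ and $bv^{r+1}$ are visited at least $n$ times, with probability tending to one.

Let $\mathcal B$ be the set of sequences in which both strings are visited at least $n$ times, and the frequencies of $b$ after their first $n$ visits differ by at least $1/4$. Given a source, the symbols following successive visits to a string with a leaf suffix are i.i.d.; we pad this list with independent draws if it is short. Property 3 and Hoeffding's inequality give
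$$\bar P(\mathcal B)\ge\rho^DN^{-o(1)}.$$

The two strings share the suffix $v^r$, of length at least $D$. Every source of order at most $D$ thus uses the same transition vector after both. Hoeffding's inequality gives $\mathrm{CTW}_D(\mathcal B)\le4e^{-n/32}$. By data processing,
$$\mathrm{KL}(\bar P\|\mathrm{CTW}_D)\ge\bar P(\mathcal B)\Big(\ln\frac{\bar P(\mathcal B)}{\mathrm{CTW}_D(\mathcal B)}-1\Big)\ge N^{1-o(1)}\rho^D.\qquad∎$$

### B.8 Proof of Theorem 5

*The predictor.* At time $t$, let $\nu_j$ be the number of earlier visits to the length-$j$ suffix of $H_t$. Let $\hat p_j$ be the empirical distribution of the symbols that followed it. For a threshold $\tau=C\ln N$, define the set of probability vectors
$$B_j=\{f:\ \nu_j\|\sqrt f-\sqrt{\hat p_j}\|^2\le\tau\},$$
which is the whole simplex if $\nu_j=0$. Take the smallest $j$ for which $B_j\cap\dots\cap B_{\bar D}$ is nonempty, choose $f$ in this intersection, and predict
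$$Q_t=(1-1/N)f+\bar p/N.$$

*A good event.* The empirical distribution $\hat p$ of $n$ i.i.d. draws from $p$ satisfies
$$\mathbb P\big(n\,\mathrm{KL}(\hat p\|p)>\tau\big)\le(n+1)^Ae^{-\tau},$$
and $\|\sqrt{\hat p}-\sqrt p\|^2\le\mathrm{KL}(\hat p\|p)$. Given $\Theta$, apply this for each $n\le N$ to the symbols following each string of length at most $\bar D$ that has a leaf suffix. There are only $N^{O(1)}$ such strings.

Take the constant in $\tau$ large and use (4). Then, except with probability $2N^{-3}$, at every time we have $d_t\le\bar D$ and $p_{u_t}\in B_j$ for all $d_t\le j\le\bar D$.

*The loss.* On this event the selected index is at most $d_t$, so both $f$ and $p_{u_t}$ lie in $B_{d_t}$. By the triangle inequality,
$$\|\sqrt{Q_t}-\sqrt{p_{u_t}}\|^2\le\frac{C\tau}{1+\nu_{d_t}}+\frac4N.$$
Every entry of $Q_t$ is at least $1/(AN)$. The elementary inequality $x\ln x-x+1\le C(1+(\ln x)_+)(\sqrt x-1)^2$ therefore gives
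$$\mathrm{KL}(p_{u_t}\|Q_t)\le C\ln N\,\|\sqrt{Q_t}-\sqrt{p_{u_t}}\|^2.$$
Grouping the times by leaf shows that $\sum_t(1+\nu_{d_t})^{-1}\le2W$. Outside the good event, each divergence is at most $\ln(AN)$. Hence
$$R_N(Q)=\sum_{t\le N}\mathbb E\,\mathrm{KL}(p_{u_t}\|Q_t)\le C(\ln N)^2\,\mathbb EW+C\ln N\le C(\ln N)^2R_N,$$
where the last step uses Lemma 1 and $W\ge\ln2$. ∎
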